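\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{What the Adversarial Threshold Guarantees in Approximate Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary can always damage a gradient code by straggling all workers that hold certain data partitions. The \emph{adversarial threshold} of Kadhe, Koyluoglu and Ramchandran records the cost of this attack, and depends only on the data placement. For exact recovery, this count is known to determine what is achievable. We find what it guarantees for approximate recovery.

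Consider $N$ workers, $K$ partitions, load $L$ and $S$ stragglers, with $K/N$ and $S/N$ fixed. We summarize the threshold by a parameter $\gamma$, which limits the adversary to isolating an $O(\gamma/L)$ fraction of the data. There is a phase transition at $K=N-S$. Below it, every such placement supports a code with normalized error $O(\gamma/L)$. Above it, and in particular for $K=N$, the best possible guarantee is $\Theta(\log\gamma/\log L)$. Indeed, some placements have an essentially maximal threshold, and yet every real encoding matrix on them has normalized error $\Omega(1/\log L)$ under optimal decoding. The converse uses an attack based on matrix scaling and determinantal sampling. The matching code comes from a semidefinite program and has a constant decoding vector.
\end{abstract}

\section{Introduction}

When a gradient computation is spread over many machines, each iteration waits for the slowest of them. Gradient coding~\cite{Tandon} removes this wait by replicating data. The data are cut into $K$ partitions, each of $N$ workers holds $L$ of them, and each worker returns one linear combination of its partial gradients. The server must estimate the gradient sum although $S$ workers, the \emph{stragglers}, do not respond.

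A gradient code thus consists of a \emph{placement} of the data and a choice of \emph{coefficients}. For exact recovery, the role of the placement is well understood. Suitable coefficients exist if and only if no $S$ workers hold all copies of a partition~\cite{Tandon,JM}.

Approximate gradient codes~\cite{Raviv,Charles} accept a small error in return for a much smaller load. Against a constant fraction of adversarial stragglers, normalized error $O(1/L)$ is attained by Ramanujan graphs~\cite{Raviv} and by balanced incomplete block designs (BIBDs)~\cite{KKR}. Further constructions appear in~\cite{GW,SW,JZW,MR}. The lower bounds in~\cite{Raviv,GW,MR} all proceed by depriving some partitions of their workers.

Kadhe, Koyluoglu and Ramchandran~\cite{KKR} turned this attack into a figure of merit. Their \emph{adversarial threshold} $S^*(\eta)$ is the fewest workers whose removal isolates $\eta$ partitions. They set the coefficients aside, interpret $S^*(\eta)$ as the cost of forcing error $\eta$, and compare placements through a spectral bound on it. The threshold is a cut-set bound, so one should ask whether it is achievable. If a placement has a large adversarial threshold, how small an error can the best coefficients guarantee?

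{\bf Our Contributions:} We answer this question up to constant factors. Call a placement $\gamma$-robust if $S^*(\eta)\ge N(1-\gamma K/(L\eta))$ for all $\eta$. Symmetric BIBDs are $1$-robust, which is optimal up to a constant.

When the non-stragglers outnumber the partitions by a constant factor, generic coefficients give error $O(\gamma K/L)$, as the threshold predicts (Theorem~\ref{thm:generic}). For arbitrary $K$, we show that every $\gamma$-robust placement supports a code with error $O(K\log\gamma/\log L)$ (Theorem~\ref{thm:sdp}).

Our main result is that this much weaker guarantee is tight as soon as $K/N>1-S/N$ (Theorem~\ref{thm:gap}). The lower bound covers all real coefficients and decoding vectors, with no restriction on magnitude or precision. For bounded $\gamma$, the load that guarantees normalized error $\epsilon$ therefore jumps from $\Theta(1/\epsilon)$ to $2^{\Theta(1/\epsilon)}$ at $K=N-S$. The proof rests on a general converse for placements with few short cycles (Theorem~\ref{thm:converse}).

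Several of our tools come from elsewhere. Theorem~\ref{thm:generic} is an application of the Dulmage--Mendelsohn decomposition~\cite{DM}. Theorem~\ref{thm:sdp} uses the Gaussian rounding of Karger, Motwani and Sudan~\cite{KMS}. It is a counterpart, for very strong expanders, of the Cheeger inequalities for reweighted eigenvalues~\cite{OZ,KLT}. Our hard placements resemble the sparse geometric graphs of~\cite{FLS}. In the converse, the use of matrix scaling to handle arbitrary coefficients follows~\cite{BDWY}. The random signing is from~\cite{GG}, counting small eigenvalues through a determinant is from~\cite{Luck}, and the determinantal identity appears in~\cite{DKM}.

\section{Framework}

{\bf Notation:} We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The all-ones vector is $\one$, and $\one_{\F}$ is the indicator vector of a set $\F$. The matrix $E_{\F}$ consists of the columns of $E$ indexed by $\F$. Vector norms are Euclidean.

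\subsection{Gradient Codes on a Given Placement}

A \emph{placement} $\G$ is a simple bipartite graph between $K$ partitions and $N$ workers, in which each worker has degree $L$ and each partition has degree $R$. We put $\alpha=K/N=L/R$ and denote neighborhoods by $\Nb(\cdot)$. A \emph{code on $\G$} is a matrix $E\in\mathbb{R}^{K\times N}$ with $E_{ij}=0$ unless worker $j$ holds partition $i$.

\begin{definition}[Approximation Error]
For a set $\F$ of non-stragglers and for $S<N$, let, as in~\cite{Charles,KKR},
\begin{align*}
\err_{\F}(E)&=\min_v\|E_{\F}v-\one\|^2,\\
\err_S(E)&=\max_{|\F|=N-S}\err_{\F}(E).
\end{align*}
The \emph{optimal error} $\opt_S(\G)$ is the infimum of $\err_S(E)$ over all codes on $\G$.
\end{definition}

\subsection{Adversarial Threshold}

\begin{definition}[Robust Placement]
The adversarial threshold~\cite{KKR} is $S^*(\eta)=\min|\Nb(\T)|$, taken over sets $\T$ of $\eta$ partitions. We call $\G$ \emph{$\gamma$-robust} if
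\[
S^*(\eta)\ge N\Big(1-\frac{\gamma K}{L\eta}\Big)\quad\text{for all }\eta\in[K].
\]
Equivalently, if no edge joins some $\tau K$ partitions to some $fN$ workers, then $\tau f\le\gamma/L$.
\end{definition}

Clearly $\opt_S(\G)\ge\eta$ whenever $S\ge S^*(\eta)$. Since $S^*(\eta)\le\eta R$, this gives $\opt_S(\G)\ge\lfloor S/R\rfloor$ (cf.~\cite{Raviv}). On a $\gamma$-robust placement, $pN$ stragglers isolate at most $\gamma K/((1-p)L)$ partitions.

\begin{example}
If the incidence matrix of $\G$ has second singular value $\sigma$, then $\G$ is $(\sigma^2/R)$-robust by the expander mixing lemma. Hence symmetric BIBDs are $1$-robust, and regular bipartite Ramanujan graphs are $4$-robust. Taking $\eta=\lfloor N/(2R)\rfloor$ shows that $\gamma\ge 1/4-o(1)$ is necessary when $N/R\to\infty$.
\end{example}

\begin{remark}\label{rem:max}
Fix $L$ and let $N\to\infty$. A random set of $\eta$ partitions avoids a given worker with probability $(1-\eta/K)^L-o(1)$. So every placement satisfies
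\[
S^*(\eta)\le N\big(1-e^{-\eta L/K}+O(1/L)\big).
\]
\end{remark}

\section{Preliminaries}

We use four published results.

\begin{fact}[Matrix Scaling~\cite{RS}]\label{f:scale}
Let $P$ and $Q$ be nonnegative matrices with the same support. There are positive diagonal matrices $D_1,D_2$ such that $D_1PD_2$ has the same row and column sums as $Q$.
\end{fact}

\begin{fact}[Permanents~\cite{Eg,Fa}]\label{f:per}
An $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n\ge e^{-n}$.
\end{fact}

\begin{fact}[Reverse Hypercontractivity~\cite{Borell,MORSS}]\label{f:rh}
Let $z$ be uniform on $\{\pm1\}^k$. Obtain $z'$ by flipping each coordinate independently with probability $(1-\rho)/2$, where $0\le\rho<1$. If $r,r'\in(0,1)$ and $(1-r)(1-r')\ge\rho^2$, then all $u,v:\{\pm1\}^k\to[0,1]$ satisfy
\[
\Ex[u(z)v(z')]\ge\|u\|_r\|v\|_{r'}\ge(\Ex u)^{1/r}(\Ex v)^{1/r'}.
\]
\end{fact}

\begin{fact}[Negative Association~\cite{JP}]\label{f:na}
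The membership indicators of a uniformly random subset of given size are negatively associated. This property is preserved by joining independent families, and by applying increasing functions to disjoint subfamilies. Negatively associated $0/1$ variables $\xi_l$ all vanish with probability at most $\exp(-\sum_l\Ex\xi_l)$.
\end{fact}

\section{Gradient Codes for Arbitrary Placements}

\subsection{Fewer Partitions Than Non-Stragglers}

\begin{construction}\label{con:generic}
Assign algebraically independent real numbers to the edges of $\G$. (Independent Gaussians qualify almost surely.)
\end{construction}

\begin{theorem}\label{thm:generic}
Let $E$ be given by Construction~\ref{con:generic}.
\begin{enumerate}
\item If $\err_S(E)\ge\eta$, then $S\ge(1-\alpha)S^*(\eta)$.
\item If $\G$ is $\gamma$-robust and $K<N-S$, then
\[
\err_S(E)\le\frac{N}{N-S-K}\cdot\frac{\gamma K}{L}.
\]
\end{enumerate}
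\end{theorem}
\begin{IEEEproof}
Fix a worst set $\F$ of $N-S$ workers. Choose a set $\T$ of partitions that maximizes $|\T|-|\Nb(\T)\cap\F|$. Comparing with the empty set gives $|\Nb(\T)|\le S+|\T|$.

By maximality, every $\T'$ disjoint from $\T$ has at least $|\T'|$ neighbors in $\F\setminus\Nb(\T)$. Hall's theorem therefore matches $[K]\setminus\T$ into $\F\setminus\Nb(\T)$. The matched rows and columns form an invertible submatrix, and these columns vanish on $\T$. So $\one_{[K]\setminus\T}$ is in the range of $E_{\F}$, and $\err_{\F}(E)\le|\T|$.

Counting edges gives $|\T|\le\alpha|\Nb(\T)|$. Hence $(1-\alpha)|\Nb(\T)|\le S$, which proves the first part. At least $N-S-K$ workers lie outside $\Nb(\T)$, which proves the second.
\end{IEEEproof}

\subsection{Any Number of Partitions}

Theorem~\ref{thm:generic} says nothing when $K=N$. The next code applies for every $K$.

\begin{construction}\label{con:sdp}
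Let $\mathcal{P}$ be the set of positive semidefinite $N\times N$ matrices $\Sigma$ with $\Sigma\one=0$ and all $\Sigma_{jj}\le1$. Among the nonnegative codes on $\G$ with $E\one=\one$, choose one that minimizes $\max_{\Sigma\in\mathcal{P}}\tr(E\Sigma E^T)$.
\end{construction}

\begin{theorem}\label{thm:sdp}
There is an absolute constant $C$ with the following property. Let $\G$ be $\gamma$-robust with $\gamma,L\ge2$, and let $E$ be given by Construction~\ref{con:sdp}. Then, for every $S<N$,
\[
\err_S(E)\le C\Big(\frac{N}{N-S}\Big)^2\,\frac{\ln\gamma}{\ln L}\,K .
\]
This bound already holds with the decoding vector $\frac{N}{N-S}\one$.
\end{theorem}
\begin{IEEEproof}
(Sketch) If the minimum is large, duality gives vectors for the partitions and the workers that are positively correlated along edges. A Gaussian projection then finds two sets with very few edges between them, which contradicts robustness. Appendix~\ref{app:sdp} has the full proof.
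\end{IEEEproof}

\begin{remark}
As with the symmetric BIBD codes of~\cite{KKR}, this code does not depend on $S$, and the server only needs the number of responses.
\end{remark}

\section{An Attack Beyond the Adversarial Threshold}

We next describe a structure that an adversary can exploit against every code on a placement.

\begin{definition}[Test]
For $\delta,\mu>0$, a \emph{$(\delta,\mu)$-test} for $\G$ is a finitely supported random pair $(\A,y)$. Here $\A$ is a set of at most $\delta N$ workers, $y\in[-2,2]^K$, and the following hold.
\begin{itemize}
\item[(T1)] $\Ex y_i\ge\mu$ for all but at most $\delta N$ partitions $i$.
\item[(T2)] All but at most $\delta N$ workers $j$ satisfy
\[
\big|\Ex[\one\{j\notin\A\}\,y_iy_{i'}]\big|\le 1/L
\]
for all distinct $i,i'\in\Nb(j)$.
\end{itemize}
\end{definition}

One can view $y$ as a vector of scalar gradients. Its entries have positive mean, but they look like uncorrelated noise to a worker outside $\A$.

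\begin{theorem}\label{thm:converse}
Fix $\alpha>0$ and $0<\delta<\alpha/2$. There is $c=c(\alpha,\delta)>0$, and for each $L$ there are integers $g$ and $N_0$, such that the following holds. Let $\G$ have load $L$, with $K=\alpha N$, $N\ge N_0$ and $\delta N$ an integer. Suppose that $\G$ has a $(\delta,\mu)$-test and at most $\sqrt N$ cycles of length at most $g$. Then
\[
\opt_S(\G)\ge c\mu^2N-\alpha/\delta^2
\]
for every $S$ with $(N-K)_++6\delta N\le S<N$.
\end{theorem}
\begin{IEEEproof}
(Sketch) Once $\A$ is removed, the test rules out decoding vectors of small norm. The difficulty is that the server may use arbitrarily large ones. The adversary therefore removes a further random set of workers, drawn from a determinantal distribution. In expectation this acts exactly like a penalty $\lambda\|v\|^2$ on the decoder. It costs about one straggler for each small singular value of the code.

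It remains to limit this cost. After the rows and columns are balanced, some signing of the code has a large determinant, and so has few small singular values. As there are few short cycles, the signs barely affect the spectrum. Finally, we apply the test only to the rows with the smallest scale factors. Appendices~\ref{app:lemmas} and~\ref{app:converse} have the full proof.
\end{IEEEproof}

\section{Robust Placements With Large Error}

\subsection{A Random Placement With a Planted Test}

\begin{construction}\label{con:planted}
Write $\alpha=a/b$ in lowest terms, and let $L=ad$ and $R=bd$. Fix rationals $\delta,\rho\in(0,1/2)$ and an integer $k$. Let $\nu$ be the law of a pair $(z,w)\in\{\pm1\}^k\times\{0,1\}^k$ whose coordinate pairs are independent, with $z(t)$ uniform and
\[
\Pr[w(t)=1\mid z(t)]=\delta\,(1+\rho z(t)).
\]
Let $n$ be a common denominator of the probabilities of $\nu$. Fix a list of $n$ \emph{slots}, labeled by pairs $(z,w)$, whose empirical law is exactly $\nu$.

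Form $a$ groups of $n$ partitions, each group carrying the $z$-labels of the list. Form $b$ groups of $n$ workers, each group carrying the $w$-labels. To draw a matching between a partition group and a worker group, assign both groups to the slots by independent, uniform, label-respecting bijections. Then join the two vertices in each slot. Draw $d$ matchings for each of the $ab$ pairs of groups, all independently.
\end{construction}

The result has only a few repeated edges, which we remove in the proof by switching.

\begin{theorem}\label{thm:gap}
Fix $p\in(0,1)$ and a rational $\alpha>1-p$, and let $\gamma_0=(4\alpha+6)^{3/2}$. Below, $L/\alpha$ is an integer, $K=\alpha N$ and $S=\lfloor pN\rfloor$.
\begin{enumerate}
\item There is $c=c(\alpha,p)>0$ such that, whenever $\gamma_0\le\gamma\le L$, there are arbitrarily large $\gamma$-robust placements of load $L$ with
\[
\opt_S(\G)\ge c\,\frac{\ln\gamma}{\ln L}\,K.
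\]
\item For each $\varepsilon\in(0,1)$ there is $c'=c'(\alpha,p,\varepsilon)>0$ such that, for all large $L$, there are arbitrarily large placements of load $L$ with
\[
S^*(\eta)\ge N\big(1-e^{-\eta L/K}-\varepsilon\big)\quad\text{for all }\eta
\]
and $\opt_S(\G)\ge c'K/\ln L$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\begin{remark}
By Remark~\ref{rem:max}, the placements in the second part have essentially the largest possible threshold. In the first part, take $\gamma=L^{0.01}$. Then the adversary can isolate only an $O(L^{-0.99})$ fraction of the data, yet every code has error $\Omega(K)$. Up to a constant, this is the error obtained without any replication.
\end{remark}

\subsection{Summary of Results}

Theorems~\ref{thm:generic}, \ref{thm:sdp} and~\ref{thm:gap} together give the phase transition.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$ and a rational $\alpha>0$. Let $\gamma_0\le\gamma\le L$, with $L/\alpha$ an integer. Let $e^*$ be the supremum of $\opt_{\lfloor pN\rfloor}(\G)/K$ over all $\gamma$-robust placements with load $L$ and $K=\alpha N$. Then
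\[
e^*=\begin{cases}
O(\gamma/L)&\text{if }\alpha<1-p,\\
\Theta(\ln\gamma/\ln L)&\text{if }\alpha>1-p,
\end{cases}
\]
where the constants depend only on $\alpha$ and $p$.
\end{theorem}

Table~\ref{tab} shows the case of bounded $\gamma$.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.2}
\caption{Worst Case Over $\gamma_0$-Robust Placements}
\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
Regime & Fraction isolated & Optimal error $/K$\\
\hline
$\alpha<1-p$ & $\Theta(1/L)$ & $\Theta(1/L)$\\
$\alpha>1-p$ & $\Theta(1/L)$ & $\Theta(1/\log L)$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
A worker that sends two linear combinations acts as two workers with the same data. So for $K=N$, $p<1/2$ and $\gamma=\gamma_0$, Theorem~\ref{thm:generic} shows that a second message lowers the guarantee from $\Theta(1/\log L)$ to $O(1/L)$.
\end{remark}

\begin{remark}
Our lower bounds concern the linear codes of~\cite{KKR}, with $N$ large compared with $L$. They do not cover loads that are polynomial in $N$, or codes that mix the coordinates of a gradient. We have not optimized the constants, and we leave the boundary case $\alpha=1-p$ open.
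\end{remark}

\appendices

\section{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}

Let $e(\T,\F)$ be the number of edges between $\T$ and $\F$.

\begin{lemma}\label{lem:mix}
If $\G$ is $\gamma$-robust with $\gamma\ge1$, $|\T|=\tau K$ and $|\F|=fN$, then
\[
\tau f^2\le 6\gamma\,\frac{e(\T,\F)}{NL}+\frac{2\gamma f}{L}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\tau f>2\gamma/L$. Put $m=\lfloor2\gamma K/(Lf)\rfloor+1$. Then $m\le|\T|$, and $m\le3\gamma K/(Lf)$ since $L\le K$. Take the $m$ partitions of $\T$ with the fewest edges into $\F$. At most $\gamma KN/(Lm)<fN/2$ workers hold none of them, so they send at least $fN/2$ edges into $\F$. Hence
\[
e(\T,\F)\ge\frac{|\T|}{m}\cdot\frac{fN}{2}\ge\frac{\tau f^2NL}{6\gamma}.
\]
\end{IEEEproof}

Let $\omega K$ be the minimum in Construction~\ref{con:sdp}. For $|\F|=N-S$, put $u=\one_{\F}-\frac{N-S}{N}\one$. Then $uu^T\in\mathcal{P}$, and the stated decoding vector leaves the residual $\frac{N}{N-S}Eu$. It thus suffices to prove $\omega\le C\ln\gamma/\ln L$. We may assume $\omega\ge1/\ln L$, which forces $N\ge2$.

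\emph{Duality.} The objective is convex in $E$ and linear in $\Sigma$, and both domains are compact and convex. By the minimax theorem, some $\Sigma\in\mathcal{P}$ has $\min_E\tr(E\Sigma E^T)=\omega K$. Write $\Sigma$ as the Gram matrix of vectors $b_1,\dots,b_N$. These satisfy $\|b_j\|\le1$ and $\sum_jb_j=0$.

The minimization separates over rows. So $\omega K=\sum_i\rho_i^2$, where $\rho_i\le1$ is the distance from the origin to $\mathrm{conv}\{b_j:j\in\Nb(i)\}$. In particular $\omega\le1$. Call $i$ \emph{good} if $\rho_i^2\ge\omega/2$. The fraction $\kappa$ of good partitions is at least $\omega/2$. For good $i$, the unit vector $a_i$ toward the nearest point of the hull satisfies
\[
\langle a_i,b_j\rangle\ge\sqrt{\omega/2}\quad\text{for all }j\in\Nb(i).
\]

\emph{Rounding.} Let $b'_1,\dots,b'_N$ be unit vectors in $\mathbb{R}^2$ with sum zero. For independent standard Gaussian vectors $\xi$ and $\xi'$, put
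\[
X_i=\langle\xi,a_i\rangle,\qquad Y_j=\langle\xi,b_j\rangle+\langle\xi',b'_j\rangle .
\]
Let $\T=\{\text{good }i:X_i\ge\sqrt{\ln L}\}$, and let $\F_s=\{j:Y_j\le-s\}$ for $s\ge0$. Denote their densities by $\tau$ and $f_s$. Then $\Ex\tau=\kappa\theta$, where $\theta=\Pr[X_i\ge\sqrt{\ln L}]=\Omega(L^{-2/3})$.

Since $\sum_jY_j=0$, we have $\int_0^\infty f_s\,ds=\frac1{2N}\sum_j|Y_j|$. Given $\xi$, each $Y_j$ is Gaussian with variance $1$. So the integral has conditional mean at least $1/\sqrt{2\pi}$. As $\tau$ depends only on $\xi$, the Jensen and Cauchy--Schwarz inequalities give
\begin{align}
\frac{\kappa\theta}{2\pi}&\le\Ex\Big[\tau\Big(\int_0^\infty f_s\,ds\Big)^2\Big]\nonumber\\
&\le\int_0^\infty(1+s)^2\,\Ex[\tau f_s^2]\,ds.\label{eq:round}
\end{align}

Each $Y_j$ is centered with variance at most $2$, so $\Ex f_s\le e^{-s^2/4}$. Now let $ij$ be an edge with $i$ good. Given a value $X_i\ge\sqrt{\ln L}$, the variable $Y_j$ is Gaussian with mean at least $\sqrt{(\omega/2)\ln L}$ and variance at most $2$. There are $\kappa NL$ such edges, so
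\[
\Ex\,e(\T,\F_s)\le NL\,\kappa\theta\,L^{-\omega/8}e^{-s^2/4}.
\]
Insert Lemma~\ref{lem:mix} into~\eqref{eq:round} and divide by $\kappa\theta$. This yields
\[
1\le O(\gamma)\big(L^{-\omega/8}+L^{-1/3}/\omega\big).
\]
Since $1/\ln L\le\omega\le1$, the second term is $O(L^{-\omega/8})$. Hence $L^{\omega/8}=O(\gamma)$, which proves the theorem.

\section{Two Lemmas on Small Singular Values}\label{app:lemmas}

For $\lambda>0$, put $h(x)=\lambda/(\lambda+x)$ and
\[
\Delta(M)=\tr\,h(M^TM)=\lambda\,\tr\big[(\lambda I+M^TM)^{-1}\big].
\]
This is a soft count of the eigenvalues of $M^TM$ below $\lambda$.

\begin{lemma}\label{lem:dpp}
Let $M\in\mathbb{R}^{K\times m}$ with $m\le N$, let $y\in\mathbb{R}^K$, and let $\delta>0$. There is $\F\subseteq[m]$ with $m-|\F|\le\Delta(M)+\delta N$ and
\[
\err_{\F}(M)\ge2\langle\one,y\rangle-\|y\|^2-\frac{\|M^Ty\|^2}{\lambda}-\frac{K}{\delta^2N}.
\]
\end{lemma}
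\begin{IEEEproof}
Let $x_1,\dots,x_m$ be the eigenvalues of $M^TM$. Then
\begin{align}
\sum_{\F}t^{|\F|}\det(M_{\F}^TM_{\F})&=\prod_l(1+tx_l)\nonumber\\
&=\det(I+tMM^T).\label{eq:gen}
\end{align}
Draw $\F$ with probability proportional to $\lambda^{-|\F|}\det(M_{\F}^TM_{\F})$. By~\eqref{eq:gen}, $m-|\F|$ is distributed as a sum of independent Bernoulli variables with means $h(x_l)$. By Chebyshev's inequality, it exceeds $\Delta(M)+\delta N$ with probability at most $1/(\delta^2N)$.

Put $Q=I+MM^T/\lambda$. Appending the column $\one$ to $M_{\F}$ multiplies its Gram determinant by $\err_{\F}(M)$. So~\eqref{eq:gen}, applied to $[M/\sqrt\lambda,\ \one]$ with $t=1$, gives
\[
\det(Q+\one\one^T)=\det(Q)\,\big(1+\Ex\,\err_{\F}(M)\big).
\]
Therefore
\[
\Ex\,\err_{\F}(M)=\one^TQ^{-1}\one\ge2\langle\one,y\rangle-y^TQy.
\]
The error never exceeds $K$. So the outcomes that omit too many columns contribute at most $K/(\delta^2N)$ to this mean, and the lemma follows.
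\end{IEEEproof}

Call a code \emph{balanced} if its rows have squared norm $\min(1,1/\alpha)$ and its columns have squared norm $\min(1,\alpha)$.

\begin{lemma}\label{lem:tree}
For all $\alpha,\delta>0$ there is $\lambda=\lambda(\alpha,\delta)\in(0,1)$, and for each $L$ there are $g$ and $N_0$, such that the following holds. If $N\ge N_0$ and $\G$ has at most $\sqrt N$ cycles of length at most $g$, then every balanced code $B$ on $\G$ satisfies
\[
\Delta(B)\le(N-K)_++\delta N.
\]
\end{lemma}
\begin{IEEEproof}
Put $n_0=\min(K,N)$ and $n_1=\max(K,N)$. Let $U$ be whichever of $B$ and $B^T$ has size $n_0\times n_1$. Its rows have norm $1$, and $\Delta(B)=(N-K)_++\tr\,h(UU^T)$.

Obtain $V$ by giving the entries of $U$ independent uniform signs. By the Cauchy--Binet formula,
\[
\Ex\det(VV^T)=\sum_{\pi}\prod_{i}U_{i\pi(i)}^2,
\]
where $\pi$ runs over the injections $[n_0]\to[n_1]$. Append to $(U_{ij}^2)$ another $n_1-n_0$ rows with all entries $1/n_1$. The result is doubly stochastic. Its permanent equals the sum above times $(n_1-n_0)!/n_1^{n_1-n_0}$, and this factor is at most $1$. By Fact~\ref{f:per}, we can fix a signing with $\det(VV^T)\ge e^{-n_1}$.

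The eigenvalues $x_l$ of $VV^T$ sum to $n_0$. Therefore
\[
\sum_l\ln(1+1/x_l)\le\sum_lx_l-\ln\det(VV^T)\le2n_1.
\]
So at most $4n_1/\ln(1/\lambda)$ of them are below $\sqrt\lambda$. The others have $h(x_l)\le\sqrt\lambda$. Hence
\[
\tr\,h(VV^T)\le n_1\Big(\frac{4}{\ln(1/\lambda)}+\sqrt\lambda\Big)\le\frac{\delta N}{4}
\]
for a suitable $\lambda$ that depends only on $\alpha$ and $\delta$.

The entries of $U$ and $V$ lie in $[-1,1]$, so the eigenvalues of $UU^T$ and $VV^T$ lie in $[0,LR]$. Choose a nonconstant polynomial $P$ within $\delta/4$ of $h$ on this interval, and let $g=2\deg P$. Expand $\tr P(UU^T)$ and $\tr P(VV^T)$ over closed walks in $\G$ of length at most $g$. A walk whose edges contain no cycle uses each edge an even number of times, so it contributes equally to both. There are $O(\sqrt N)$ other walks, and each has a bounded contribution. These bounds depend only on $L$, $R$ and $P$. Consequently,
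\[
\tr\,h(UU^T)\le\tr\,h(VV^T)+\delta N/2+O(\sqrt N),
\]
which is at most $\delta N$ for $N\ge N_0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Take $\lambda$, $g$ and $N_0$ from Lemma~\ref{lem:tree}, and let $E$ be a code on $\G$.

\emph{Scaling.} Each $\err_{\F}$ is an infimum of continuous functions of $E$, so $\err_S$ is upper semicontinuous. If some code violated the theorem, all nearby codes would too. We may therefore assume that $E$ is nonzero on every edge.

Apply Fact~\ref{f:scale} to $(E_{ij}^2)$ and a suitable multiple of the incidence matrix. This gives $E=DBD'$, with $B$ balanced and $D,D'$ positive diagonal. Rescaling columns does not change any error, so we may assume $E=DB$.

Call the $2\delta N$ rows with the smallest $D_{ii}$ \emph{light}, and the others \emph{heavy}. After multiplying $E$ by a scalar, $D_{ii}\le1$ on the light rows and $D_{ii}\ge1$ on the heavy rows. In particular, the light rows of $E$ have norm at most $1$.

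\emph{Small singular values.} Let $H$ consist of the heavy rows of $B$. Then $E^TE\succeq H^TH$, and $B^TB-H^TH$ is positive semidefinite of rank at most $2\delta N$. The function $h$ is decreasing with values in $[0,1]$. So interlacing and Lemma~\ref{lem:tree} give
\begin{align}
\Delta(E)\le\Delta(H)&\le\Delta(B)+2\delta N\nonumber\\
&\le(N-K)_++3\delta N.\label{eq:delta}
\end{align}
By interlacing again, every column submatrix $M$ of $E$ has $\Delta(M)\le\Delta(E)$.

\emph{Applying the test.} Choose a set $\T$ of $\delta N$ light rows that satisfy the inequality in (T1). Let $\mathcal{W}$ be the set of workers that satisfy the inequalities in (T2). For an outcome $(\A,y)$ of the test, let $M=E_{\mathcal{W}\setminus\A}$. Let $\tilde y$ equal $y$ on $\T$ and zero elsewhere.

For $j\in\mathcal{W}$, consider the $L\times L$ matrix
\[
\Gamma_j(i,i')=\Ex[\one\{j\notin\A\}y_iy_{i'}],\qquad i,i'\in\Nb(j).
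\]
Its diagonal entries are at most $4$, and its other entries are at most $1/L$ in absolute value. So its operator norm is at most $5$, and
\begin{align*}
\Ex\|M^T\tilde y\|^2&=\sum_{j\in\mathcal{W}}\ \sum_{i,i'\in\T\cap\Nb(j)}E_{ij}E_{i'j}\Gamma_j(i,i')\\
&\le5\sum_{i\in\T}\sum_jE_{ij}^2\le5\delta N.
\end{align*}
Also $\Ex\langle\one,\tilde y\rangle\ge\mu\delta N$ and $\|\tilde y\|^2\le4\delta N$. With $s=\mu\lambda/9$, and using $\lambda<1$, we get
\[
\Ex\Big[2s\langle\one,\tilde y\rangle-s^2\|\tilde y\|^2-\frac{s^2}{\lambda}\|M^T\tilde y\|^2\Big]\ge\frac{\lambda\delta}{9}\mu^2N.
\]

Fix an outcome that attains at least this value. Lemma~\ref{lem:dpp}, applied to $M$ and $s\tilde y$, gives a set $\F\subseteq\mathcal{W}\setminus\A$ with
\[
\err_{\F}(E)\ge\frac{\lambda\delta}{9}\mu^2N-\frac{\alpha}{\delta^2}.
\]
At most $2\delta N$ workers lie outside $\mathcal{W}\setminus\A$. By~\eqref{eq:delta}, the lemma removes at most $(N-K)_++4\delta N$ more. Further stragglers cannot reduce the error. So the theorem holds with $c=\lambda\delta/9$.

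\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Fix a rational $\delta\in(0,\alpha/2)$ with $(1-\alpha)_++6\delta<p$. For the first part, put
\[
\rho_0^2=\frac{\ln\gamma}{12\ln L}\le\frac1{12}.
\]
For the second part, put
\[
x_1=1+\ln\frac2\varepsilon,\qquad\zeta=\frac{\varepsilon}{36x_1},\qquad\rho_0^2=\frac{\zeta^2}{\ln L}.
\]
In both cases, choose a rational $\rho\in[\rho_0/2,\rho_0]$. Apply Construction~\ref{con:planted} with a large constant $k$, specified below, and let $n\to\infty$. Until Step~4 we work with the multigraph.

\subsection*{Step 1: The Test}

Let $z_i$ and $w_j$ be the labels of partition $i$ and worker $j$. Put $\mu_0=\delta\rho/(1-\delta)$. For a uniform $t\in[k]$, define
\[
\A=\{j:w_j(t)=1\},\qquad y_i=z_i(t)+\mu_0.
\]
Then $|\A|=\delta N$ and $|y_i|\le2$. By Chebyshev's inequality, at most a fraction $4/(k\mu_0^2)$ of the partitions have $\Ex_t\,y_i<\mu_0/2$. So (T1) holds with $\mu=\delta\rho/2$ once $k$ is large.

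Under $\nu$ we have $\Ex[z(t)\mid w(t)=0]=-\mu_0$. Over the choice of matchings, the labels of the $L$ neighbors of a worker $j$ are independent, each with law $\nu(\cdot\mid w_j)$. Hence, for neighbors $i,i'$ from different matchings,
\[
\frac1k\sum_{t:\,w_j(t)=0}(z_i(t)+\mu_0)(z_{i'}(t)+\mu_0)
\]
has mean zero and variance at most $16/k$. So $j$ violates an inequality in (T2) with probability at most $16L^4/k$, which is at most $\delta/4$ for large $k$. By Markov's inequality, with probability at least $1/2$ there are at most $\delta N/2$ such workers.

\subsection*{Step 2: The Threshold in the First Part}

We can generate $w$ from the vector $z'$ of Fact~\ref{f:rh}. Independently for each $t$, set $w(t)=1$ with probability $2\delta$ if $z'(t)=1$, and set $w(t)=0$ otherwise. Let $u$ and $v$ be $[0,1]$-valued functions of $z$ and $w$. Applying Fact~\ref{f:rh} to $u$ and $\Ex[v(w)\mid z']$ gives
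\begin{equation}\label{eq:rh}
\Ex_\nu[u(z)v(w)]\ge(\Ex u)^{1/r}(\Ex v)^{1/r'}
\end{equation}
whenever $r,r'\in(0,1)$ and $(1-r)(1-r')\ge\rho^2$.

Fix sets $\T$ and $\F$ whose densities satisfy $\tau f>\gamma/(2L)$. Let $u(z)$ be the fraction of partitions with label $z$ that lie in $\T$, and define $v(w)$ likewise from $\F$. Then $\Ex u=\tau$, $\Ex v=f$ and
\[
\Ex\,e(\T,\F)=NL\,\Ex_\nu[u(z)v(w)].
\]
For each slot of each matching, consider the indicator that it receives both a member of $\T$ and a member of $\F$. By Fact~\ref{f:na}, these indicators are negatively associated, and
\[
\Pr[e(\T,\F)=0]\le\exp\big(-NL\,\Ex_\nu[uv]\big).
\]

Let $x=\max(\tau,f)$ and $x'=\min(\tau,f)$, and note that $x'\ge1/L$. In~\eqref{eq:rh}, use the parameter $2/3$ for the denser set and $1-3\rho^2$ for the other. We have $1/(1-3\rho^2)\le1+4\rho^2$ and $L^{-4\rho^2}\ge\gamma^{-1/3}$. Therefore
\[
L\,\Ex_\nu[uv]\ge L\,x^{3/2}x'\gamma^{-1/3}\ge\tfrac12\gamma^{2/3}\sqrt x\ge(2\alpha+3)\sqrt x.
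\]
The number of pairs $(\T,\F)$ with these sizes is at most
\[
\exp\big((1+\alpha)Nx\ln(e/x)\big)\le\exp\big((2\alpha+2)N\sqrt x\big).
\]
So, with probability at least $1-KNe^{-N/\sqrt L}$, every pair with no edges has $\tau f\le\gamma/(2L)$.

\subsection*{Step 3: The Threshold in the Second Part}

Fix $\T$ of density $\tau=x/L$ with $\varepsilon\le x\le x_1$. Define $u$ as above and put $\phi(w)=\Ex_\nu[u(z)\mid w]$. The $L$ matchings at a worker with label $w$ are independent, and their probabilities of joining it to $\T$ sum to $L\phi(w)$. So this worker avoids $\T$ with probability at most $e^{-L\phi(w)}$.

Let $\beta=\Pr[\phi<\tau]$. Apply~\eqref{eq:rh} with $v=\one\{\phi<\tau\}$, $r=1-\rho^2/\zeta$ and $r'=1-\zeta$. For large $L$ we have $\tau\ge L^{-2}$, $1/r\le1+2\zeta/\ln L$ and $1/r'\le1+2\zeta$. Hence
\[
\Ex[\phi v]\ge\tau e^{-4\zeta}\beta^{1+2\zeta}\ge\tau(\beta-6\zeta).
\]
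That is, $\Ex(\tau-\phi)_+\le6\zeta\tau$. It follows that
\[
\Ex e^{-L\phi}\le e^{-x}+6\zeta x_1=e^{-x}+\varepsilon/6.
\]

In each matching, reveal one at a time the slots of the members of $\T$, and then the workers in those slots. This takes $2R|\T|=2xN$ steps in total. Two outcomes of a step can be coupled by a transposition, which changes $|\Nb(\T)|$ by at most $1$. By Azuma's inequality,
\begin{equation}\label{eq:cover}
|\Nb(\T)|\ge N(1-e^{-x}-\varepsilon/3)
\end{equation}
except with probability $\exp(-\varepsilon^2N/(144x_1))$.

There are at most $\exp(\alpha Nx_1\ln(eL)/L)$ such sets $\T$. So for large $L$, all of them satisfy~\eqref{eq:cover} with probability $1-o(1)$. A set with $x>x_1$ contains one with parameter in $[x_1-1,x_1]$, and hence has at least $N(1-5\varepsilon/6)$ neighbors. For $x<\varepsilon$, the bound claimed in the theorem is negative.

\subsection*{Step 4: Short Cycles and Repeated Edges}

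Take $g$ from Theorem~\ref{thm:converse}. Each label occurs $\Omega(n)$ times in each group. So for fixed $m$, any $m$ specified edges occur in specified matchings with probability $O(n^{-m})$. The expected number of cycles of length at most $g$, including pairs of parallel edges, is therefore $O(1)$. With probability $1-o(1)$, there are at most $\ln N$ of them.

Fix an outcome with this property, the property from Step~1, and the property from Step~2 or Step~3, as appropriate. While some edge $ij$ is repeated, pick an edge $i'j'$ with $i'\notin\Nb(j)$ and $j'\notin\Nb(i)$. Replace it and one copy of $ij$ by $ij'$ and $i'j$. After $O(\ln N)$ switchings we have a simple graph $\G$ with the same degrees.

Degrees are bounded, so $\G$ has $O(\ln N)$ cycles of length at most $g$. Only $O(\ln N)$ workers have changed their neighborhoods. Thus, for large $N$, Step~1 gives a $(\delta,\delta\rho/2)$-test for $\G$. The slack in Steps~2 and~3 also absorbs these workers. So $\G$ is $\gamma$-robust in the first part, and has the stated threshold in the second.

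Finally, $\lfloor pN\rfloor\ge(N-K)_++6\delta N$ for large $N$. Theorem~\ref{thm:converse} gives
\[
\opt_S(\G)\ge c(\alpha,\delta)\,\frac{\delta^2\rho_0^2}{16}\,N-\frac{\alpha}{\delta^2}.
\]
Substituting the two values of $\rho_0$ and taking $N$ large proves both parts.

\end{document}
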